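# WILD BOOTSTRAP AFTER CROSS-VALIDATION IN PARTIAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

The slope in the model $E(Y|X,Z)=F(\theta_0X+m_0(Z))$ is estimated by penalized quasi-likelihood, with the smoothing parameter cross-validated over a wide prescribed range. The estimator need not be $\sqrt n$-consistent. We show that the Wild Bootstrap, run with the same smoothing parameter, reproduces its bias up to $o_{\mathbf P}(n^{-1/2})$ and gives asymptotically exact intervals with length of order $n^{-1/2}$. Besides moment and design conditions, we need a smooth concave quasi-likelihood, more than half a derivative of $m_0$, and a least favorable direction $h_1$ in the Besov space $B^{1/2}_{2,1}$. For least squares, $m_0$ may be any square integrable function if $h_1$ has more than half a derivative. For least squares with normal errors, the Besov condition is necessary if coverage is to be uniform over Sobolev balls for all admissible ranges.

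*Key words and phrases.* Cross-validation, penalized quasi-likelihood, smoothing bias, Wild Bootstrap.

## 1. Introduction.

Suppose we observe $n$ independent copies $(Y_i,T_i)$ of a real response $Y$ and covariates $T=(X,Z)\in[0,1]^2$, with
$$E(Y|T)=F(g_0(T)),\qquad g_0(x,z)=\theta_0x+m_0(z).$$
The function $F$ is known and has derivative $f$. Fix an integer $k\ge1$, put $J^2(m)=\int_0^1(m^{(k)})^2$, and let $\mathscr G$ consist of the functions $g=\theta x+m(z)$ with $J(g):=J(m)<\infty$. Given a working variance function $V$, set $l=f/V(F)$ and
$$q(y,\xi)=\int_0^\xi(y-F(t))\,l(t)\,dt,\qquad \bar Q_n(g)=\frac1n\sum_{i=1}^nq(Y_i,g(T_i)).$$
The penalized quasi-likelihood estimator $\hat g_\lambda$ maximizes
$$\Phi_\lambda(g)=\bar Q_n(g)-\tfrac12\lambda^2J^2(g),\qquad g\in\mathscr G.\tag{1.1}$$

Mammen and van de Geer (1997) prove that its slope is asymptotically normal when
$$\lambda=o_{\mathbf P}(n^{-1/4}),\qquad 1/\lambda=O_{\mathbf P}(n^{k/(2k+1)}).\tag{1.2}$$
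They require $k$ derivatives of $m_0$ and of the least favorable direction
$$h_1(z)=\frac{E(wX|Z=z)}{E(w|Z=z)},\qquad w=(fl)(g_0(T)).$$
They also recommend the Wild Bootstrap, expecting it to account for the effect of estimating $m_0$ better than the normal approximation does. However, they justify it only under (1.2), where this effect vanishes to first order. We ask whether the Wild Bootstrap still works when the effect dominates the standard error.

This situation arises as soon as $\lambda$ is cross-validated. Let $\Phi^{(i)}_\lambda$ be (1.1) with the $i$th summand deleted, and let $\hat g_\lambda^{(i)}$ maximize it. Cross-validation (CV) chooses $\hat\lambda$ to minimize
$$-\frac1n\sum_{i=1}^nq\big(Y_i,\hat g^{(i)}_\lambda(T_i)\big)$$
over a nonrandom interval $\Lambda_n=[\underline\lambda,\bar\lambda]\subset(0,1]$. Write $\hat g=\hat g_{\hat\lambda}=\hat\theta x+\hat m(z)$ and $\hat W_i=Y_i-F(\hat g(T_i))$. The Wild Bootstrap responses are
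$$Y_i^*=F(\hat g(T_i))+W_i^*,\qquad W_i^*=\varepsilon_i\hat W_i,$$
where the $\varepsilon_i$ are bounded, i.i.d. and independent of the data, with mean 0 and variance 1.

Let $\Phi^*$ be (1.1) for these responses and the same $\hat\lambda$. Let $\hat g^*$, with slope $\hat\theta^*$, be the local maximizer of $\Phi^*$ nearest to $\hat g$ in supremum norm. For constant $l$, this is the global maximizer. With $c^*_\alpha$ the conditional $\alpha$-quantile of $\hat\theta^*-\hat\theta$, we study the interval
$$\big[\hat\theta-c^*_{1-\alpha/2},\ \hat\theta-c^*_{\alpha/2}\big].\tag{1.3}$$

Three standard models will serve as examples.

EXAMPLE 1. Least squares: $F(\xi)=\xi$ and $V\equiv1$.

EXAMPLE 2. Binary responses: $V(s)=s(1-s)$, with a logit or probit link.

EXAMPLE 3. Positive responses: $F(\xi)=e^\xi$ and $V(s)=s^2$.

In Example 1 with normal errors, CV can violate (1.2) and make $|\hat\theta-\theta_0|$ at least of order $n^{-2k/(4k+1)}$, even when $m_0$ and $h_1$ are infinitely differentiable (Theorem 7.2). Our main result, Theorem 4.1, says that $\hat\theta-\theta_0$ and $\hat\theta^*-\hat\theta$ nevertheless contain the same random shift, up to $o_{\mathbf P}(n^{-1/2})$. The shift cancels in (1.3). The interval is therefore asymptotically exact, and as short as it would be under (1.2).

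Besides moment and design conditions, the theorem needs a smooth concave quasi-likelihood, $m_0$ in a Sobolev space $H^s$ with $s>1/2$, and $h_1\in B^{1/2}_{2,1}$. One may take $\underline\lambda^{-1/k}=\sqrt n/\log n$ and let $\bar\lambda\to0$ arbitrarily slowly. In Example 1, with the range extended to $\underline\lambda^{-1/k}=n/\log^2n$, the conclusion holds for *every* $m_0\in L_2$, provided $h_1\in H^s$ for some $s>1/2$ (Theorem 6.1). The Besov condition is sharp for uniform coverage. In Example 1 with normal errors, one jump in $h_1$ can drive the coverage to zero along a sequence of functions $m_0$ bounded in $H^k$ (Theorem 7.3).

The bias of partial splines under optimal smoothing was found by Rice (1986). The usual remedies are to undersmooth or to change the estimator, as in Speckman (1988). Chen and Shiau (1994) show that two modified least squares estimators tolerate generalized cross-validation. Bootstrap theory for semiparametric M-estimators [Ma and Kosorok (2005), Cheng and Huang (2010)] concerns $\sqrt n$-consistent estimators. Cattaneo and Jansson (2018) show that resampling can reproduce the bias caused by very small bandwidths. Smoothing bias is usually handled by resampling from an oversmoothed pilot [Härdle and Marron (1991)] or, when it is comparable to the standard error, by prepivoting [Cavaliere, Gonçalves, Nielsen and Zanelli (2024)].

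The closest idea is that of Newey, Hsieh and Robins (1998, 2004). For kernel estimators with nonrandom bandwidth, they relate a bootstrap correction to twicing, which leaves a product of two biases. The size of such a product also governs the cross-fitted estimators of Chernozhukov et al. (2018). For rough nuisance functions, it is made small by tuning that is not optimal for prediction [Donald and Newey (1994), McGrath and Mukherjee (2022)].

Here the estimator is unchanged, the tuning is for prediction, and $h_1$ is never estimated. Instead of bounding a product of two norms, we use the fact that the residuals of a cross-validated fit are no larger than noise at each finer scale in the range. Otherwise a smaller $\lambda$ would have been chosen. Comparisons of ordered fits of this kind go back to Lepskii (1990) and Kneip (1994).

Section 2 contains assumptions and tools, and Section 3 the bound on the residuals. The main theorem is proved in Section 4 and applied to the examples in Section 5. Sections 6 and 7 return to Example 1.

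## 2. Assumptions, notation and technical tools.

### 2.1. *Assumptions.*

Put $W=Y-F(g_0(T))$ and
$$p_\lambda=\lambda^{-1/k},\qquad r_\lambda=(p_\lambda/n)^{1/2},\qquad p_n=p_{\underline\lambda},\qquad r_n=r_{\underline\lambda}.$$
Thus $p_\lambda$ is the order of the degrees of freedom. Unless declared fixed, the law of $(Y,T)$ may vary with $n$, while $F$, $V$ and the constants below do not. This makes the conclusions uniform.

(A0) $E(|W|^3|T)\le C_0$ and $E(W^2|T)\ge1/C_0$.

(A1) $F$ and $l$ are twice continuously differentiable, $fl>0$, and $q(y,\cdot)$ is concave for each possible value $y$ of $Y$.

(A2) $Z$ has a density between $1/C_0$ and $C_0$ on $[0,1]$, and $E\operatorname{var}(X|Z)\ge1/C_0$.

(A3) For some $s\in(1/2,k]$, we have $|\theta_0|+\|m_0\|_{H^s}\le C_0$ and $n^{1/(2s+1)}\le p_n=o(\sqrt n)$.

We write w.h.p. for "with probability tending to one." The selection rule enters only through the next condition.

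(A4) Up to an error $1/n$, $\hat\lambda$ minimizes $-\bar Q_n(\hat g_\lambda)+\pi_n(\lambda)$ over $\Lambda_n$, for a random function $\pi_n$. There are $\eta_1>0$ and $M_n=O_{\mathbf P}(1)$ such that w.h.p. $\pi_n\ge0$ on $\Lambda_n$, and $\pi_n(\lambda)\le M_nr_\lambda^2$ whenever $|\hat g_\lambda-g_0|_\infty\le\eta_1$.

Besides CV we consider two rules. Let $H=H_\lambda$ be the hat matrix of penalized least squares over $\mathscr G$ with weights $(fl)(\hat g_\lambda(T_i))$. Then AIC has $\pi_n=\operatorname{tr}H/n$. In Example 1, the leave-one-out identity [Wahba (1990), Chapter 4] shows that CV has
$$\pi_n(\lambda)=\frac1{2n}\sum_i(Y_i-\hat g_\lambda(T_i))^2\big[(1-H_{ii})^{-2}-1\big].\tag{2.1}$$
Generalized cross-validation (GCV) replaces $H_{ii}$ here by $\operatorname{tr}H/n$.

### 2.2. *Notation.*

We write $P$ for expectation, $P_n$ for the sample mean, and $c,C$ for positive constants. Stochastic orders refer to the joint law of the data and the $\varepsilon_i$. Let $\omega=1+|W|$ and $l_0=l(g_0)$, and let $q_j(g)$ be the $j$th derivative of $q(Y,\cdot)$ at $g(T)$. Under (A1) and (A3), $c\le w\le C$ and
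$$q_1(g_0)=Wl_0,\qquad E(q_2(g_0)|T)=-w,\qquad |q_j(g)|\le C\omega\tag{2.2}$$
for $j=1,2,3$ and $|g-g_0|_\infty\le1$.

Define
$$\langle u,v\rangle=P(wuv),\qquad \langle u,v\rangle_\lambda=\langle u,v\rangle+\lambda^2J(u,v),$$
where $J(u,v)$ is the bilinear form of $J^2$. The corresponding norms are $\|\cdot\|$ and $\|\cdot\|_\lambda$. The slope of $u\in\mathscr G$ is $\theta(u)$. The function $h_2=x-h_1$ is orthogonal to all functions of $z$, and $I_0:=\|h_2\|^2\ge c$.

For $a\in L_2[0,1]$, let $a_\lambda$ attain the minimum in
$$K^2(\lambda;a)=\min_{m\in H^k}\big(\|a-m\|^2+\lambda^2J^2(m)\big),$$
and put
$$\rho(\lambda;a)=\int_0^\lambda\sqrt{p_t}\,K(t;a)\frac{dt}t.$$
For $a=h_1$ we write $h_\lambda$, $K(\lambda)$ and $\rho(\lambda)$, and we put $v_\lambda=x-h_\lambda$. The symbols $h_1$ and $h_2$ always keep their earlier meaning. Since $K$ increases and $K(\lambda;a)/\lambda$ decreases,
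$$\sum_{j\ge0}\sqrt{p_{2^{-j}\lambda}}\,K(2^{-j}\lambda;a)\le C\rho(\lambda;a).\tag{2.3}$$

Up to constants, $K(\lambda;a)$ equals the $k$th order $L_2$ modulus of smoothness of $a$ at $1/p_\lambda$ [DeVore and Lorentz (1993), Chapter 6]. Hence it tends to zero with $\lambda$, and it is at most $Cp_\lambda^{-s}\|a\|_{H^s}$ for $0<s\le k$. Also, $\rho(1;a)<\infty$ if and only if $a\in B^{1/2}_{2,1}$. This space contains $H^s$ for every $s>1/2$.

### 2.3. *Technical tools.*

The following lemmas are standard in kind. See Shang and Cheng (2013) for the norm $\|\cdot\|_\lambda$, and van de Geer (2002) for localization by concavity.

LEMMA 2.1. *Suppose* (A2) *holds and $c\le w\le C$. For $0<\mu\le\lambda\le1$, $u\in\mathscr G$ and $a\in L_2$,*
$$|u|_\infty\le C\sqrt{p_\lambda}\,\|u\|_\lambda,\tag{2.4}$$
$$\|a_\lambda-a_\mu\|_\mu\le2K(\lambda;a),\qquad |a-a_\lambda|_\infty\le C\rho(\lambda;a),\tag{2.5}$$
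$$\langle u,v_\lambda\rangle_\lambda=\theta(u)\,(I_0+K^2(\lambda)).\tag{2.6}$$

PROOF. If $u=\theta x+m$, then $\|u\|^2\ge I_0\theta^2$, so $|\theta|+\|m\|\le C\|u\|$. In particular, $(\mathscr G,\|\cdot\|_\lambda)$ is a Hilbert space. Sobolev's inequality, rescaled to intervals of length $1/p_\lambda$, gives (2.4).

The first part of (2.5) is the triangle inequality for the pairs $(a_\lambda-a,\mu a_\lambda^{(k)})$ and $(a_\mu-a,\mu a_\mu^{(k)})$. The second follows by telescoping along $2^{-j}\lambda$, using (2.3) and (2.4). Finally,
$$\langle h_1-h_\lambda,m\rangle=\lambda^2J(h_\lambda,m),\qquad m\in H^k.\tag{2.7}$$
So $v_\lambda$ is $\langle\cdot,\cdot\rangle_\lambda$-orthogonal to $u-\theta(u)v_\lambda\in H^k$. As $\|v_\lambda\|_\lambda^2=I_0+K^2(\lambda)$, this gives (2.6). □

LEMMA 2.2. *Under the same conditions, let $(U_i,t_i)$ be independent random elements of $\mathbf R\times[0,1]^2$ with $n^{-1}\sum EU_i^2\le\tau^2$. Put $\nu(a)=n^{-1}\sum[U_ia(t_i)-EU_ia(t_i)]$. Then, with suprema over the unit ball of $\|\cdot\|_\lambda$,*
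$$E\sup_u\nu(u)^2\le C\tau^2r_\lambda^2,\qquad E\sup_{u,v}\nu(uv)^2\le C\tau^2p_\lambda^2/n.$$

PROOF. An orthonormal basis $\{\phi_j\}$ satisfies $\sum_j\phi_j^2\le Cp_\lambda$, by (2.4). The two suprema are at most $\sum_j\nu(\phi_j)^2$ and $\sum_{j,j'}\nu(\phi_j\phi_{j'})^2$. Take expectations. □

LEMMA 2.3. *Let $\Phi$ be twice continuously differentiable on a Hilbert space. Suppose $-\Phi''[u,u]\ge\frac12\|u\|^2$ on the ball of radius $b$ about $g$, and $\|\Phi'(g)\|\le a\le b/8$. Then $\Phi$ has a local maximizer $\tilde g$ with $\|\tilde g-g\|\le4a$. If $\Phi$ is concave, then for all $u$,*
$$\Phi(\tilde g)-\Phi(\tilde g+u)\ge\tfrac14\|u\|\min(\|u\|,b/2).$$

PROOF. On the ball, $\Phi$ is continuous and concave, so it attains its maximum there. Since $\Phi(g+u)-\Phi(g)\le a\|u\|-\frac14\|u\|^2$, the maximizer is within $4a\le b/2$ of $g$. The last inequality follows from Taylor's formula for $\|u\|\le b/2$, and from concavity along rays for larger $u$. □

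## 3. Rates of convergence.

In this section we assume (A0)–(A3), but no smoothness of $h_1$. Let $g_n=\theta_0x+(m_0)_{\underline\lambda}$. By (A3) and (2.5),
$$\|g_n-g_0\|+\underline\lambda J(g_n)\le Cr_n,\qquad |g_n-g_0|_\infty\to0,\qquad r_n^2=o(n^{-1/2}).\tag{3.1}$$
Since $p_n^2/n\to0$, Lemma 2.2 gives
$$\sup_{u\in\mathscr G}\frac{|(P_n-P)Uu^2|}{\|u\|^2_{\underline\lambda}}=o_{\mathbf P}(1)\quad\text{for }U=w,\ q_2(g_0),\ \omega.\tag{3.2}$$
In particular, w.h.p. $P_n\omega u^2\le C\|u\|_{\underline\lambda}^2$ for all $u\in\mathscr G$.

LEMMA 3.1. *There is an $\eta>0$ such that w.h.p.*
$$\tfrac12\|u\|_\lambda^2\le-\Phi_\lambda''(g)[u,u]\le2\|u\|_\lambda^2\tag{3.3}$$
*for all $\lambda\in\Lambda_n$ and $u,g\in\mathscr G$ with $|g-g_0|_\infty\le2\eta$, and likewise for all $\Phi_\lambda^{(i)}$. W.h.p. all $\hat g_\lambda$ exist. For any $M_n=O_{\mathbf P}(1)$,*
$$\sup\big\{\|g-g_n\|_{\underline\lambda}:\ \Phi_{\underline\lambda}(g)\ge\max\Phi_{\underline\lambda}-M_nr_n^2\big\}=O_{\mathbf P}(r_n).\tag{3.4}$$

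PROOF. By (2.2) and (3.2),
$$\big|P_nq_2(g)u^2+\|u\|^2\big|\le(C\eta+o_{\mathbf P}(1))\|u\|^2_{\underline\lambda}.$$
Deleting one summand changes the left side by at most $C(\max_i\omega_i)(p_n/n)\|u\|^2_{\underline\lambda}$, and $\max_i\omega_i=O_{\mathbf P}(\sqrt n)$. This proves (3.3) for small $\eta$. Next,
$$\Phi'_{\underline\lambda}(g_n)u=P_nWl_0u+P_n(q_1(g_n)-q_1(g_0))u-\underline\lambda^2J(g_n,u).$$
Each term is $O_{\mathbf P}(r_n)\|u\|_{\underline\lambda}$ uniformly in $u$, by Lemma 2.2, the Cauchy–Schwarz inequality and (3.1).

Apply Lemma 2.3 with $b=c\eta/\sqrt{p_n}$, noting that $r_n=o(b)$. This gives (3.4), and shows that $\Phi_{\underline\lambda}(g)\to-\infty$ as $\|g\|_{\underline\lambda}\to\infty$. The same then holds for the concave functions $\Phi_\lambda\le\Phi_{\underline\lambda}$, which therefore have maximizers. □

LEMMA 3.2. *CV and AIC satisfy* (A4), *and so does GCV in Example* 1.

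PROOF. For CV we use a stability argument, as in Bousquet and Elisseeff (2002). Here
$$\pi_n(\lambda)=\frac1n\sum_i\big[q(Y_i,\hat g_\lambda(T_i))-q(Y_i,\hat g^{(i)}_\lambda(T_i))\big].$$
Adding the inequalities $\Phi_\lambda(\hat g_\lambda)\ge\Phi_\lambda(\hat g_\lambda^{(i)})$ and $\Phi^{(i)}_\lambda(\hat g^{(i)}_\lambda)\ge\Phi^{(i)}_\lambda(\hat g_\lambda)$ shows that each summand is nonnegative.

Suppose $|\hat g_\lambda-g_0|_\infty\le\eta$. By (2.4), the derivative of $\Phi_\lambda^{(i)}$ at $\hat g_\lambda$ has norm at most $C\omega_i\sqrt{p_\lambda}/n$. Lemma 2.3 with $b=c\eta/\sqrt{p_\lambda}$ yields
$$|\hat g_\lambda^{(i)}-\hat g_\lambda|_\infty\le C\omega_ip_\lambda/n,$$
w.h.p. for all $i$ and all such $\lambda$. Hence $\pi_n(\lambda)\le Cr_\lambda^2P_n\omega^2$. The case $\lambda=\underline\lambda$ also gives the existence of all $\hat g^{(i)}_\lambda$, as in Lemma 3.1.

For the other rules, put $\hat w=(fl)(\hat g_\lambda)$. For the same $\lambda$, (2.4) and (3.2) give
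$$H_{ii}=\frac{\hat w(T_i)}n\sup_{u\in\mathscr G}\frac{u(T_i)^2}{P_n\hat wu^2+\lambda^2J^2(u)}\le Cr_\lambda^2/p_\lambda\cdot p_\lambda=Cp_\lambda/n.\tag{3.5}$$
This settles AIC. For GCV, use also $P_n(Y-\hat g_\lambda)^2\le P_nY^2$. □

We come to the main step. Define the residual score $\psi_n(a)=P_nq_1(\hat g)a$. Since $\hat g$ is stationary,
$$\psi_n(u)=\hat\lambda^2J(\hat g,u),\qquad u\in\mathscr G.\tag{3.6}$$

LEMMA 3.3. *Suppose* (A4) *holds. Then*
$$\|\hat g-g_n\|_{\underline\lambda}=O_{\mathbf P}(r_n),\qquad|\hat g-g_0|_\infty=o_{\mathbf P}(1),\qquad P_n\omega(\hat g-g_0)^2=O_{\mathbf P}(r_n^2).\tag{3.7}$$
*Moreover, for some $M_n'=O_{\mathbf P}(1)$,*
$$|\psi_n(u)|\le M_n'\,r_\lambda\|u\|_\lambda\qquad\text{for all }u\in\mathscr G,\ \underline\lambda\le\lambda\le\hat\lambda.\tag{3.8}$$

PROOF. Comparing the maximizers for two values of $\lambda$ shows that $J(\hat g_\lambda)$ and $\bar Q_n(\hat g_\lambda)$ are nonincreasing in $\lambda$. So for $\underline\lambda\le\mu\le\lambda\le\hat\lambda$,
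$$\Phi_\mu(\hat g_\mu)-\Phi_\mu(\hat g_\lambda)\le\bar Q_n(\hat g_\mu)-\bar Q_n(\hat g)\le\pi_n(\mu)+1/n.\tag{3.9}$$
By (3.4), the upper bound in (A4) applies at $\mu=\underline\lambda$. Then (3.9) and (3.4) give $\|\hat g_\lambda-g_n\|_{\underline\lambda}=O_{\mathbf P}(r_n)$, uniformly in $\lambda\le\hat\lambda$. With (2.4), (3.1) and (3.2), this proves (3.7). It also shows that w.h.p. the upper bound in (A4) applies at every $\mu\in[\underline\lambda,\hat\lambda]$.

Let $2\underline\lambda\le\lambda\le\hat\lambda$ and $\mu=\lambda/2$. By (3.6), $\Phi_\mu'(\hat g)u=(1-\mu^2/\hat\lambda^2)\psi_n(u)$. Scale $u$ so that $\|u\|_\mu=r_\mu$ and $\psi_n(u)\ge0$. Then $|u|_\infty\le Cp_n/\sqrt n\to0$, and (3.3) and (3.9) give
$$\tfrac34\psi_n(u)-r_\mu^2\le\Phi_\mu(\hat g+u)-\Phi_\mu(\hat g)\le(M_n+1)r_\mu^2.\tag{3.10}$$
This proves (3.8) for $\lambda\ge2\underline\lambda$. By (2.2) and (3.7), uniformly over all functions $a$,
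$$|\psi_n(a)|\le|P_nWl_0a|+O_{\mathbf P}(r_n)(P_n\omega a^2)^{1/2}.\tag{3.11}$$
Together with Lemma 2.2 and (3.2), this covers $\lambda<2\underline\lambda$. □

LEMMA 3.4. *Suppose* (A4) *holds. Then $\hat g^*$ is well defined w.h.p., and $\|\hat g^*-\hat g\|_{\hat\lambda}=O_{\mathbf P}(r_{\hat\lambda})$.*

PROOF. W.h.p. $|Y_i^*|+|W_i^*|\le C\omega_i$ for all $i$, so the bound in (2.2) holds for the new responses. We have
$$\Phi^{*\prime}(\hat g)u=P_nW^*l(\hat g)u-\psi_n(u),\tag{3.12}$$
$$-\Phi^{*\prime\prime}(\hat g)[u,v]=P_n(fl)(\hat g)uv-P_nW^*l'(\hat g)uv+\hat\lambda^2J(u,v).\tag{3.13}$$
Apply Lemma 2.2 conditionally on the data. With (3.8), it shows that (3.12) has norm $O_{\mathbf P}(r_{\hat\lambda})$. With (3.2) and (3.7), it shows that (3.13) equals $(1+o_{\mathbf P}(1))\|u\|_{\hat\lambda}^2$ for $v=u$, uniformly in $u$.

As in Lemma 3.1, (3.3) then holds for $\Phi^*$ on a supremum-norm ball of fixed radius about $\hat g$. This ball contains at most one local maximizer, and Lemma 2.3 supplies one at the stated distance. □

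## 4. Validity of the Wild Bootstrap.

Define
$$L_n=\frac{P_nWl_0h_2}{I_0},\qquad L_n^*=\frac{P_n\varepsilon Wl_0h_2}{I_0},\qquad\sigma^2=\frac{P(Wl_0h_2)^2}{I_0^2}.$$
The condition on $\rho$ below holds if the law of $(Y,T)$ is fixed, $h_1\in B^{1/2}_{2,1}$ and $\bar\lambda\to0$.

THEOREM 4.1. *Suppose* (A0)–(A4) *hold and $\rho(\hat\lambda)=o_{\mathbf P}(1)$. Then, with $B_n=-\psi_n(v_{\hat\lambda})/I_0$,*
$$\hat\theta-\theta_0=B_n+L_n+o_{\mathbf P}(n^{-1/2}),\tag{4.1}$$
$$\hat\theta^*-\hat\theta=B_n+L_n^*+o_{\mathbf P}(n^{-1/2}).\tag{4.2}$$

PROOF. By Taylor's formula and (3.7),
$$\psi_n(h_2)=I_0L_n+P_nq_2(g_0)h_2(\hat g-g_0)+O_{\mathbf P}(r_n^2).$$
In the middle term, split $\hat g-g_0$ into $\hat g-g_n$ and $g_n-g_0$. Replacing $P_n$ by $P$ costs $O_{\mathbf P}(r_n^2)$ for the first part, by Lemma 2.2. It costs $o_{\mathbf P}(n^{-1/2})$ for the second, by Chebyshev's inequality. Since $\langle h_2,\hat g-g_0\rangle=I_0(\hat\theta-\theta_0)$, we obtain
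$$\hat\theta-\theta_0=L_n-\psi_n(h_2)/I_0+o_{\mathbf P}(n^{-1/2}).\tag{4.3}$$

Now $v_{\hat\lambda}-h_2=h_1-h_{\hat\lambda}$. By (3.11), $\psi_n(h_1-h_{\underline\lambda})=O_{\mathbf P}(r_nK(\underline\lambda))$. Put $\lambda_j=\max(2^{-j}\hat\lambda,\underline\lambda)$. Then (3.8), (2.5) and (2.3) give
$$|\psi_n(h_{\underline\lambda}-h_{\hat\lambda})|\le\sum_{j:\lambda_j>\underline\lambda}|\psi_n(h_{\lambda_{j+1}}-h_{\lambda_j})|\le4M_n'\sum_{j:\lambda_j>\underline\lambda}r_{\lambda_j}K(\lambda_j)\le\frac{CM_n'\rho(\hat\lambda)}{\sqrt n}.\tag{4.4}$$
Because $r_\lambda K(\lambda)\le C\rho(\lambda)/\sqrt n$, both contributions are $o_{\mathbf P}(n^{-1/2})$. This proves (4.1).

For (4.2), write $\delta=\hat g^*-\hat g$ and $v=v_{\hat\lambda}$. By (2.5), $|v-h_2|_\infty=o_{\mathbf P}(1)$. Expand the equation $\Phi^{*\prime}(\hat g^*)v=0$ about $\hat g$. The remainder is at most $CP_n\omega\delta^2=O_{\mathbf P}(r_n^2)$, so by (3.12),
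$$-\Phi^{*\prime\prime}(\hat g)[\delta,v]=P_nW^*l(\hat g)v+I_0B_n+o_{\mathbf P}(n^{-1/2}).\tag{4.5}$$
The conditional variance of $P_nW^*l(\hat g)v-I_0L_n^*$ is $n^{-1}P_n(\hat Wl(\hat g)v-Wl_0h_2)^2=o_{\mathbf P}(1/n)$.

By (3.13), the left side of (4.5) differs from $\langle\delta,v\rangle_{\hat\lambda}$ by
$$P_n((fl)(\hat g)-w)\delta v-P_nW^*l'(\hat g)v\delta+(P_n-P)wv_{\underline\lambda}\delta+(P_n-P)w(h_{\underline\lambda}-h_{\hat\lambda})\delta.$$
The first term is $O_{\mathbf P}(r_n^2)$ by (3.7) and Lemma 3.4. So are the next two, by the first bound of Lemma 2.2, applied conditionally on the data for the term with $W^*$. By (3.2) and (2.5), the last term is at most
$$C\|\delta\|_{\underline\lambda}\|h_{\underline\lambda}-h_{\hat\lambda}\|_{\underline\lambda}=O_{\mathbf P}(r_{\hat\lambda}K(\hat\lambda))=o_{\mathbf P}(n^{-1/2}).$$
Finally, (2.6) gives $\langle\delta,v\rangle_{\hat\lambda}=I_0(\hat\theta^*-\hat\theta)+O_{\mathbf P}(r_{\hat\lambda}K^2(\hat\lambda))$. Inserting these estimates in (4.5) proves (4.2). □

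COROLLARY 4.2. *Under the conditions of Theorem* 4.1, *the coverage probability of* (1.3) *tends to $1-\alpha$. Its length is $(2\sigma z_{1-\alpha/2}+o_{\mathbf P}(1))/\sqrt n$, where $z_\beta$ is the standard normal $\beta$-quantile. Moreover,*
$$\hat\theta-c^*_{1/2}=\theta_0+L_n+o_{\mathbf P}(n^{-1/2}).$$

PROOF. By (A0), $c\le\sigma\le C$. Lyapunov's theorem shows that $\sqrt nL_n/\sigma$ is asymptotically standard normal. The same holds for $\sqrt nL_n^*/\sigma$ given the data, in probability. Since $B_n$ does not depend on the $\varepsilon_i$, (4.2) gives
$$c^*_\beta=B_n+\sigma z_\beta/\sqrt n+o_{\mathbf P}(n^{-1/2}),\qquad 0<\beta<1.$$
Subtract this from (4.1). □

REMARK 4.1. The term $L_n$ is the one found by Mammen and van de Geer (1997) under (1.2). If $q$ is the true log-likelihood of an exponential family, then $\sigma^2=1/I_0$ and $\hat\theta-c^*_{1/2}$ is efficient. The orientation of (1.3) matters: the percentile interval, formed from quantiles of $\hat\theta^*$, doubles the shift.

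REMARK 4.2. For a fixed law in which $m_0$ is not a polynomial of degree below $k$, one may take $\bar\lambda=1$. Indeed, (3.6) and (3.8) with $u=\hat g$ give $\hat\lambda J(\hat g)=o_{\mathbf P}(1)$. By (3.7), it follows that $K(\hat\lambda;m_0)=o_{\mathbf P}(1)$, and this forces $\hat\lambda=o_{\mathbf P}(1)$.

## 5. Examples.

We verify (A1) and identify $h_1$.

EXAMPLE 1. Here $l\equiv w\equiv1$ and $h_1(z)=E(X|Z=z)$, which does not involve $m_0$. Fix the law of $T$, suppose $h_1\in B^{1/2}_{2,1}$, and let $\bar\lambda\to0$. Then Corollary 4.2 holds uniformly over the parameters and error distributions allowed by (A0) and (A3).

EXAMPLE 2. For both links, $\log F$ and $\log(1-F)$ are concave, so (A1) holds. If $X$ is binary, $h_1(z)$ is a Lipschitz function of the bounded pair $(E(X|Z=z),m_0(z))$. The space $B^{1/2}_{2,1}$ can be described by first differences. So under (A3), it contains $h_1$ whenever it contains $E(X|Z=\cdot)$.

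EXAMPLE 3. Now $\partial_\xi^2q(y,\xi)=-ye^{-\xi}$ and $w\equiv1$. Thus (A1) holds, and $h_1$ is as in Example 1. A single negative $Y_i^*$ makes $\Phi^*$ unbounded above: along a downward bump at $Z_i$, the quasi-likelihood grows exponentially and the penalty only quadratically. This is why $\hat g^*$ was defined as a local maximizer.

## 6. Example 1 without smoothness of $m_0$.

For least squares there is no Taylor remainder, and we can drop (A3).

THEOREM 6.1. *Consider Example* 1 *with a fixed law satisfying* (A0) *and* (A2). *Let $m_0\in L_2$ be arbitrary, and let $h_1\in H^s$ for some $s>1/2$. Choose $\hat\lambda$ by CV, AIC or GCV, with $p_n=n/\log^2n$ and $\bar\lambda\to0$. Then* (4.1) *and* (4.2) *hold for a statistic $B_n$, and so do the conclusions of Corollary* 4.2.

PROOF. We use $X,Y,W,h,e,m$ for the vectors of sample values of $X,Y,W,h_1,h_2,m_0$, so that $X=h+e$. Let $\|u\|_n^2=P_nu^2$ and $\|u\|^2_{n,\lambda}=\|u\|_n^2+\lambda^2J^2(u)$. The spline smoother in $z$ is $S=(\mathrm{Id}+\lambda^2\Omega)^{-1}$, where $\Omega\ge0$ depends only on the $Z_i$. Put $R=\mathrm{Id}-S$, $D=X^\top RX$ and $\Delta=\hat\theta-\theta_0$. At $\lambda=\hat\lambda$, the normal equations give
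$$D\Delta=X^\top R(m+W),\qquad\hat W=R(m+W)-\Delta RX,\qquad X^\top\hat W=0,\tag{6.1}$$
$$\hat\theta^*-\hat\theta=B_n+X^\top RW^*/D,\qquad B_n:=-X^\top R\hat W/D.\tag{6.2}$$

STEP 1. *Leverages.* Divide $[0,1]$ into $N=\lceil n/\log^{3/2}n\rceil$ equal cells. By Chernoff's bound, w.h.p. each contains at least $cn/N$ of the $Z_i$. For $u\in H^k$, comparing $u(z)$ with the values $u(Z_i)$ in its cell gives
$$\int u^2\le C\|u\|_n^2+2N^{-2}\int(u')^2.$$
The interpolation inequality gives $\int(u')^2\le Cp_n^2\|u\|^2_{\underline\lambda}$, and $p_n/N\to0$. Hence $\|u\|_\lambda\le C\|u\|_{n,\lambda}$ on $\Lambda_n$. As in (3.5), $S_{ii}\le Cp_\lambda/n$. We work on this event, which depends only on the $Z_i$.

STEP 2. *Bounds uniform over $\Lambda_n$.* Given the $Z_i$, the $e_i$ are independent, centered and bounded. Let $A$ be a function of $\Omega$ with $|A|\le4S$. Then $(A^2)_{ii}\le Cp_\lambda/n$, and conditionally on the $Z_i$,
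$$E|e^\top AW|\le C\sqrt{p_\lambda},\qquad E|Ae|_\infty\le Cr_\lambda\sqrt{\log n},\qquad E|e^\top Ae|\le Cp_\lambda.$$
The middle bound uses Hoeffding's inequality. Since $\lambda\,dS/d\lambda=-2SR$, these bounds apply to $S$, to $\mathrm{Id}-R^2$, and to their derivatives in $\log\lambda$. Any smooth $G$ satisfies
$$\sup_{\Lambda_n}|G|\le|G(\bar\lambda)|+\int_{\Lambda_n}|\lambda G'(\lambda)|\frac{d\lambda}\lambda.\tag{6.3}$$
Therefore, uniformly in $\lambda$ and for $j=1,2$,
$$e^\top R^jW=e^\top W+o_{\mathbf P}(\sqrt n),\qquad|Se|_\infty=o_{\mathbf P}(1),\qquad e^\top Se/p_\lambda=O_{\mathbf P}(\log n).\tag{6.4}$$

Let $a$ be $h$ or $m$. The quantity $K_n^2(\lambda;a)=a^\top Ra/n$ is $K^2(\lambda;a)$ computed with $\|\cdot\|_n$, so $EK_n^2\le K^2$. The eigenvalues of $R$ increase with $\lambda$. Thus, in the Euclidean norm,
$$|R^j_\lambda a-R^j_\mu a|^2\le|R_\lambda^ja|^2-|R^j_\mu a|^2,\qquad\mu\le\lambda.$$
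With $b=\sqrt nK_n(\bar\lambda;a)$, the set $\{R^j_\lambda a:\lambda\in\Lambda_n\}$ therefore has radius at most $b$ and is covered by $1+b^2/t^2$ balls of radius $t$. Dudley's entropy bound [van der Vaart and Wellner (1996), Corollary 2.2.8] gives $E\sup_\lambda|e^\top R^ja|\le Cb$, conditionally on the $Z_i$. Hence
$$\sup_\lambda|e^\top R^ja|=o_{\mathbf P}(\sqrt n),\qquad a=h,m,\quad j=1,2.\tag{6.5}$$

Write $K_n(\lambda)=K_n(\lambda;h)$, and let $\rho_n$ be $\rho(\bar\lambda)$ computed with $K_n$. Taking expectations shows that $\rho_n=o_{\mathbf P}(1)$ and, because $s>1/2$, that $K_n(2\underline\lambda)=o_{\mathbf P}(n^{-1/2})$. By Step 1, the telescoping argument for (2.5) works in the empirical norm down to $\underline\lambda$. It gives
$$\sqrt{p_\lambda}K_n(\lambda)\le C\rho_n,\qquad|Rh|_\infty\le\sqrt nK_n(\underline\lambda)+C\rho_n.$$
Since $RX-e=Rh-Se$, we conclude that, uniformly in $\lambda$,
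$$|RX-e|_\infty=o_{\mathbf P}(1),\qquad D/n=I_0+o_{\mathbf P}(1).\tag{6.6}$$

STEP 3. *Residuals.* The hat matrix is $H=S+RXX^\top R/D$, so w.h.p. $H_{ii}\le Cp_\lambda/n$. For each of the three rules, it follows that $0\le\pi_n(\lambda)\le O_{\mathbf P}(1)r_\lambda^2$ on all of $\Lambda_n$. Now $-\Phi_\lambda''[u,u]=\|u\|_{n,\lambda}^2$ exactly. So (3.9) and (3.10) prove (3.8), with the norm $\|\cdot\|_{n,\lambda}$, for $2\underline\lambda\le\lambda\le\hat\lambda$.

From here on, all matrices are evaluated at $\hat\lambda$. Telescope as in (4.4), stopping at the first $2^{-j}\hat\lambda$ below $2\underline\lambda$. Since $\|\hat W\|_n\le\|Y\|_n$,
$$|h^\top R\hat W|\le O_{\mathbf P}(\sqrt n\rho_n)+nK_n(2\underline\lambda)\|Y\|_n=o_{\mathbf P}(\sqrt n).\tag{6.7}$$

STEP 4. *Expansions.* By (6.1) and (6.4)–(6.6),
$$\Delta=O_{\mathbf P}(K_n(\hat\lambda)+n^{-1/2})=o_{\mathbf P}(p_{\hat\lambda}^{-1/2}).$$
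Using also (6.7), we get $DB_n=-e^\top W+\Delta e^\top R^2X+o_{\mathbf P}(\sqrt n)$. Moreover,
$$D-e^\top R^2X=h^\top Rh+e^\top RSe+e^\top(2R-R^2)h.$$
After multiplication by $\Delta$, the last two terms are $o_{\mathbf P}(\sqrt n)$. This follows from (6.4), (6.5) and $\sqrt{p_n}\log n=\sqrt n$. Thus
$$(D-h^\top Rh)(\Delta-B_n)=e^\top W+B_nh^\top Rh+o_{\mathbf P}(\sqrt n).$$

If $\hat\lambda<2\underline\lambda$, then $h^\top Rh=o_{\mathbf P}(1)$ and $B_n=O_{\mathbf P}(1)$. Otherwise, write $DB_n=(SX)^\top\hat W$. The spline with values $SX$ has squared $\|\cdot\|_{n,\hat\lambda}$-norm $X^\top SX/n\le1$, so Step 3 gives $B_n=O_{\mathbf P}(r_{\hat\lambda})$. In both cases $B_nh^\top Rh=o_{\mathbf P}(\sqrt n)$. As $h^\top Rh=o_{\mathbf P}(n)$, (4.1) follows.

Finally, $\|\hat W-W\|_n\le K_n(\bar\lambda;m)+\|S_{\underline\lambda}W\|_n+|\Delta|=o_{\mathbf P}(1)$. By (6.6), the conditional variance of $X^\top RW^*-\sum\varepsilon_ie_iW_i$ is then $o_{\mathbf P}(n)$. So (6.2) gives (4.2), and the proof of Corollary 4.2 applies unchanged. □

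## 7. Lower bounds for Example 1.

We show that the shift can dominate, and that the condition on $h_1$ cannot be weakened. Throughout this section, the law of $T$ is fixed and satisfies (A2), and $W$ is standard normal and independent of $T$. The rule is CV, AIC or GCV, $\bar\lambda\to0$, and (A3) holds with $s=k$. By equivariance we take $\theta_0=0$.

LEMMA 7.1. *There is a $\kappa>0$ with the following property. Let $\lambda_*\in\Lambda_n$ and $g_1,d\in\mathscr G$ be nonrandom, with $g_0=g_1+d$ and $|d|_\infty\log n\to0$. Suppose that*
$$|\langle d,u\rangle|+\lambda^2|J(g_1,u)|\le\kappa r_\lambda\|u\|_\lambda,\qquad u\in\mathscr G,\ \underline\lambda\le\lambda\le\lambda_*.\tag{7.1}$$
*Then w.h.p. $\hat\lambda\ge c\lambda_*$, and $\|\hat g_\lambda-g_1\|_\lambda\le Cr_\lambda$ for all $\lambda\in[\underline\lambda,\lambda_*]$.*

PROOF. All statements hold w.h.p. and uniformly in $\lambda\in[\underline\lambda,\lambda_*]$. By (3.2), $\|u\|_{n,\lambda}=(1+o_{\mathbf P}(1))\|u\|_\lambda$. Applying Lemma 2.2 at $O(\log n)$ dyadic values of $\lambda$ shows that (7.1) holds in the empirical norms, with $2\kappa$ in place of $\kappa$.

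We have $H=(\mathrm{Id}+\lambda^2\tilde\Omega)^{-1}$, where $\tilde\Omega\ge0$ depends only on the $T_i$. By (3.5), $\operatorname{tr}H\le Cp_\lambda$. On the span of $\lceil p_\lambda\rceil$ disjoint rescaled copies of a smooth bump in $z$, we have $\|u\|_\lambda\le C\|u\|$. Hence $\|u\|_{n,\lambda}\le C\|u\|_n$ there, by (3.2). The min–max principle now gives $\operatorname{tr}H^2\ge cp_\lambda$.

The coordinates $\xi_j$ of the error vector in an ordered eigenbasis of $\tilde\Omega$ are i.i.d. standard normal. Fix $t>0$. The strong law and summation by parts give
$$\Big|\sum a_j(\xi_j^2-1)\Big|\le t\sum a_j+O_{\mathbf P}(1),$$
uniformly over nonincreasing sequences $a_j\in[0,1]$. Since $p_{\lambda_*}\to\infty$, it follows that $W^\top H^jW=\operatorname{tr}H^j+o_{\mathbf P}(p_\lambda)$ for $j=1,2$.

Write $\hat g_\lambda-g_1=\zeta+\beta$, where for all $u\in\mathscr G$,
$$\langle\zeta,u\rangle_{n,\lambda}=P_nWu,\qquad\langle\beta,u\rangle_{n,\lambda}=P_n(du)-\lambda^2J(g_1,u).$$
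Then $\|\zeta\|^2_{n,\lambda}=W^\top HW/n\le Cr_\lambda^2$ and $\|\beta\|_{n,\lambda}\le2\kappa r_\lambda$. This proves the second assertion. Expanding the square gives, for $\kappa\le1$,
$$\|Y-\hat g_\lambda\|_n^2-\|Y-g_1\|_n^2=-\operatorname{tr}(2H-H^2)/n+(O(\kappa)+o_{\mathbf P}(1))r_\lambda^2.$$

Next, $\pi_n(\lambda)=\operatorname{tr}H/n+o_{\mathbf P}(r_\lambda^2)$. For GCV this holds because $|\hat g_\lambda-g_0|_\infty=o_{\mathbf P}(1)$. For CV, (2.1) also requires that $G(\lambda)=\sum(W_i^2-1)H_{ii}/p_\lambda$ be uniformly small. Since $|\lambda\,dH_{ii}/d\lambda|\le2H_{ii}$, we have $E(|G|+|\lambda G'|)\le C/\sqrt n$ given the $T_i$, so (6.3) suffices.

Up to a term free of $\lambda$, twice the selection criterion therefore equals
$$\operatorname{tr}H^2/n+(O(\kappa)+o_{\mathbf P}(1))r_\lambda^2.$$
For small $\kappa$ this lies between $cp_\lambda/n$ and $Cp_\lambda/n$. Comparison with $\lambda_*$ gives $\hat\lambda\ge c\lambda_*$. □

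The next result is the phenomenon of Rice (1986), for a data-driven $\lambda$.

THEOREM 7.2. *Let $m_0$ be a fixed $C^\infty$ function with compact support in $(0,1)$. Suppose $J(h_1)<\infty$, $J(m_0,h_1)\ne0$ and $\bar\lambda\ge n^{-k/(4k+1)}$. Then Corollary* 4.2 *applies, although w.h.p.*
$$\hat\lambda\ge cn^{-k/(4k+1)}\qquad\text{and}\qquad|\hat\theta-\theta_0|\ge cn^{-2k/(4k+1)}.$$

PROOF. Corollary 4.2 applies because $H^k\subset B^{1/2}_{2,1}$. Integration by parts gives $|J(m_0,u)|\le C\|u\|$. So (7.1) holds with $g_1=m_0$, $d=0$ and $\lambda_*$ a small multiple of $n^{-k/(4k+1)}$. This gives the bound on $\hat\lambda$.

Since $h_2\in\mathscr G$, (4.3) and (3.6) yield
$$I_0(\hat\theta-\theta_0)=\hat\lambda^2J(\hat m,h_1)+O_{\mathbf P}(n^{-1/2}).$$
Let $\mu=n^{-k/(2k+1)}$, so that $r_\mu=\mu$. By Lemma 7.1, w.h.p. $J(\hat m)\le J(\hat g_\mu)\le C$. Also $\|\hat m-m_0\|=o_{\mathbf P}(1)$. A bounded sequence in $H^k$ that converges in $L_2$ converges weakly in $H^k$. Hence $J(\hat m,h_1)\to J(m_0,h_1)\neq0$ in probability. □

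THEOREM 7.3. *Suppose one of the following holds:*

(a) *$h_1\notin B^{1/2}_{2,1}$, and $\bar\lambda\to0$ sufficiently slowly;*

(b) *$K(\lambda)\asymp p_\lambda^{-\gamma}$ for some $0<\gamma\le1/2$, and $\bar\lambda n^{k/(2k+1)}\to\infty$.*

*Then there are functions $m_0=m_{0,n}$, with $J(m_0)\le1$ and $|m_0|_\infty\to0$, for which the coverage probability of* (1.3) *tends to zero.*

A piecewise Lipschitz $h_1$ with a jump has $K(\lambda)\asymp p_\lambda^{-1/2}$, so it falls under (b).

PROOF. Let $\mu=n^{-k/(2k+1)}$, $\lambda_j=2^{-j}\bar\lambda$ and $K_j=K(\lambda_j)$. Let $N$ be the last index with $\lambda_N\ge\mu$. Write $\bar p=p_{\bar\lambda}$, $\bar r=r_{\bar\lambda}$ and
$$\Gamma=\sum_{j<N}\sqrt{p_{\lambda_j}}(K_j-K_{j+1}),\qquad\tilde\Gamma=\min(\Gamma,\sqrt{\bar p}),\qquad A=1+\sqrt{\bar p}K_0.$$
We first show that $\tilde\Gamma/A\to\infty$. Certainly $\sqrt{\bar p}/A\to\infty$. Since $p_{\lambda_j}$ grows geometrically,
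$$\Gamma\ge c\sum_{j<N}\sqrt{p_{\lambda_j}}(K_j-K_N)\ge c\int_{2\mu}^{\bar\lambda}\sqrt{p_t}\,(K(t)-K(2\mu))\frac{dt}t.$$
In case (a), the integral tends to infinity for fixed $\bar\lambda$, by monotone convergence. It increases with $\bar\lambda$, while $A\le1+\sqrt{\bar p}$. So $\Gamma/A\to\infty$ if $\bar\lambda$ decreases slowly enough. In case (b), the integral is at least $c\bar p^{1/2-\gamma}\log(\bar\lambda/(C\mu))$, and $A\le C\bar p^{1/2-\gamma}$.

For a small constant $\tau>0$, define
$$m_0=\tau\frac{\tilde\Gamma}\Gamma\sum_{j<N}r_{\lambda_j}u_j,\qquad u_j=\frac{h_{\lambda_{j+1}}-h_{\lambda_j}}{K_j}.$$
By (2.5), $\|u_j\|_{\lambda_j}\le4$. Hence $J(m_0)\le C\tau r_\mu/\mu\le1$ and $|m_0|_\infty\le Cp_\mu/\sqrt n\le Cn^{-1/6}$.

By (2.7), $\langle h_1-h_\lambda,h_1\rangle=K^2(\lambda)$. So $\langle u_j,x\rangle=(K_j^2-K_{j+1}^2)/K_j$, and
$$\tau\tilde\Gamma\le\sqrt n\,\langle m_0,x\rangle\le2\tau\tilde\Gamma\le2\tau\sqrt{\bar p}.\tag{7.2}$$
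Also by (2.7), for $m\in H^k$,
$$|\langle u_j,m\rangle|\le2\min(\|m\|,\lambda_jJ(m)).\tag{7.3}$$
Now $\sum_jr_{\lambda_j}\min(1,\lambda_j/\lambda)\le Cr_\lambda$. Thus (7.2) and (7.3) give $|\langle m_0,u\rangle|\le C\tau r_\lambda\|u\|_\lambda$ for $u\in\mathscr G$ and $\lambda\le\bar\lambda$. Lemma 7.1 applies with $g_1=0$, $d=m_0$ and $\lambda_*=\bar\lambda$. With Lemma 3.4, it shows that both $\hat g$ and $\delta=\hat g^*-\hat g$ have $\|\cdot\|_{\bar\lambda}$-norm $O_{\mathbf P}(\bar r)$.

Let $v=v_{\bar\lambda}$, so that $\|v\|\le1$ and $\bar\lambda J(v)\le K_0$. For $u=\hat g$ and $u=\delta$, we then have $\bar\lambda^2|J(u,v)|=O_{\mathbf P}(A/\sqrt n)$. By Lemma 2.2, $(P_n-P)uv=O_{\mathbf P}(\bar r^2)$. In view of (2.6), the normal equations in the direction $v$ become
$$(I_0+K_0^2)\,\hat\theta=P_n(m_0+W)v+O_{\mathbf P}(A/\sqrt n),$$
$$(I_0+K_0^2)(\hat\theta^*-\hat\theta)=P_nW^*v+O_{\mathbf P}(A/\sqrt n).$$
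Here $P_nW^*v$ and $P_n(m_0+W)v-\langle m_0,v\rangle$ are $O_{\mathbf P}(n^{-1/2})$. By (7.3), $|\langle m_0,h_{\bar\lambda}\rangle|\le C\bar rK_0$. Using (7.2), we find
$$\sqrt n(\hat\theta-\theta_0)\ge c\tilde\Gamma-O_{\mathbf P}(A),\qquad\sqrt n\,c^*_\beta=O_{\mathbf P}(A),\quad0<\beta<1.$$
Since $\tilde\Gamma/A\to\infty$, the interval misses $\theta_0$ w.h.p. □

REMARK 7.1. In the setting of this section, Corollary 4.2 and Theorem 7.3 give a characterization. The interval (1.3) is asymptotically exact uniformly over balls of $H^k$, for every sequence $\bar\lambda\to0$, if and only if $h_1\in B^{1/2}_{2,1}$. The condition is the same for all $k$. Its necessity concerns uniform coverage, and we do not claim it for a single fixed $m_0$.
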